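# Sharp selection thresholds for Sparse Multivariate Functional Principal Components Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ copies of a $D$-variate Gaussian process, $\alpha$-Hölder in quadratic mean, with noise on a regular grid of $p$ points. Its first eigenfunction has at most $s$ nonzero components, each of norm at least $\beta\le s^{-1/2}$, and we ask which they are. We assume a bounded spectrum, a fixed eigengap, $s\to\infty$, $D\ge 2s$ and $s\log(D)/n+sp^{-2\alpha}\to0$. We find the threshold on $\beta$ for exact selection, with its exact constant. The grid contributes a term of order $\sqrt s\,p^{-\alpha}$, although each curve is interpolated with error $p^{-\alpha}$. When $\beta$ is proportional to $s^{-1/2}$ and $s^2p^{-2\alpha}\to\infty$, the minimax number of misclassified components is equivalent to an explicit multiple of $s^2p^{-2\alpha}$. This is the bias term of an estimation bound of Belhakem (2022). We also show that this term is unavoidable for estimation when only the covariance kernel is assumed Hölder and $s=o(p^\alpha)$.

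## 1 Introduction

Let $Z=(Z_1,\dots,Z_D)$ be a centered process on $[0,1]$ and let $t_h=h/(p-1)$. The data are
$$Y_{i,d}(t_h)=Z_{i,d}(t_h)+\varepsilon_{i,d,h},\qquad 1\le i\le n,\quad 1\le d\le D,\quad 0\le h\le p-1. \tag{1}$$
The processes $(Z_{i,d})_d$ are independent copies of $Z$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the processes.

When $D$ is large, one often assumes that the first eigenfunction of $Z$ has at most $s$ nonzero components. These components are the curves that carry the main mode of variation. This article determines when they can be identified.

### 1.1 Motivation and results

For $D=1$, the rate $n^{-1}+p^{-2\alpha}$ for estimating an eigenfunction was obtained in [4]. Smoother processes and uniform norms are treated in [6, 9]. Hu and Yao [10] allow large $D$, under a decay condition on the variances of the components.

Belhakem [3] studied the sparse version of (1) and gave a lower bound of order $s/n+sp^{-2\alpha}$. Under the conditions $D\lesssim p^\alpha$ and $s\lesssim\sqrt{n/\log(pD)}$, that paper bounds the squared error of a Lasso estimator by a multiple of $s\lambda^2$, where
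$$\lambda\asymp\sqrt{\log(pD)/n}+\sqrt s\,p^{-\alpha}.$$
The factor $\sqrt s$ comes from a supremum-norm bound on the discretization error. It produces the term $s^2p^{-2\alpha}$, which the lower bound does not match.

We show that, for a single component, this factor belongs to the model. Variations hidden between the grid points of $s$ curves can add up and shift the loading of one other curve. For Gaussian processes, under the assumptions of Section 3, we prove the following.

- Exact selection has the sharp threshold $\max(a_D,b)+\max(a_s,b)$. Here $a_k$ and $b$ are explicit multiples of $\sqrt{\log(k)/n}$ and $\sqrt s\,p^{-\alpha}$ (Theorems 1 and 3).
- For loadings bounded below by a multiple of $s^{-1/2}$, the minimax number of errors is equivalent to an explicit multiple of $s^2p^{-2\alpha}$, when this quantity diverges (Corollary 1).
- If only the kernel is assumed Hölder and $s=o(p^\alpha)$, the term $s^2p^{-2\alpha}$ cannot be improved for estimation either (Proposition 1).

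Neither of the two conditions of [3] is needed. Our selectors use exhaustive search and the constants of the class, so they are benchmarks and not practical algorithms.

For random vectors, support recovery in sparse PCA is studied in [1] and, under a limited-correlation condition, in [14]. No grid is involved there. On fine grids our threshold takes the form $\sqrt{2\log D}+\sqrt{2\log s}$ known in the Gaussian sequence model [7]. The contribution here is the exact effect of the grid and its interaction with the sampling noise.

Several ideas are borrowed. Hypotheses that agree on the grid are used in [3, 4, 8], and the function $\varphi$ below is the classical extremal function for numerical integration on Hölder classes. Amplification of entrywise perturbations by $\sqrt s$ appears, for a global loss, in [2]. Our test statistics are de-biased as in [11], with an approximate inverse in the spirit of [12].

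### 1.2 Organization of the article

Section 2 fixes the notation and Section 3 describes the class of processes. Section 4 states the lower bounds. The selectors are built in Section 5, and their guarantees are given in Section 6. Section 7 contains the proofs.

## 2 Definitions

Let $\mathbb H=L^2([0,1])^D$, with $\langle u,u'\rangle=\sum_d\int u_du'_d$. The covariance kernel of $Z$ is $K_{d,d'}(t,t')=\mathbb E[Z_d(t)Z_{d'}(t')]$. The covariance operator is $\Gamma=\mathbb E[Z\otimes Z]$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$.

**Definition 1.** Let $f=(f_1,\dots,f_D)$ be a unit eigenfunction for $\mu_1$. The *loading* of component $d$ is $\|f_d\|$, and the *active set* is $S=\{d:f_d\neq0\}$. A *selector* is a subset of $\{1,\dots,D\}$ computed from the data, possibly with extra randomization.

**Notations.** We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, and $\triangle$ for symmetric difference. The number of nonzero components of $u$ is $\|u\|_0$. For a set $J$ of components, $P_J$ is the projection on the subspace $\mathbb H_J$ of functions supported on $J$. For an operator $A$, we view $A_J=P_JAP_J$ as an operator on $\mathbb H_J$, and we set $\|A\|_{(k)}=\max_{|J|\le k}\|A_J\|$.

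## 3 Definition of the class of processes

Fix $\alpha\in(0,1]$, $L>0$, $\sigma\ge0$ and $0<\nu<\mu<B$.

**Definition 2.** For $0<\beta\le s^{-1/2}$, let $\mathcal P(s,\beta)$ be the set of laws of centered continuous Gaussian processes such that
$$\mathbb E\max_d\,(Z_d(t)-Z_d(t'))^2\le L|t-t'|^{2\alpha}\quad\text{for all }t,t', \tag{2}$$
$$\mu\le\mu_1\le B,\qquad \mu_2\le\nu,\qquad |S|\le s, \tag{3}$$
and $\min_{d\in S}\|f_d\|\ge\beta$.

Condition (2) is the smoothness condition of [3]. Nothing else is assumed about the correlations between components. A value $\beta>s^{-1/2}$ would force $|S|<s$.

The parameters $s,p,D,\beta$ depend on $n\to\infty$. Throughout, we assume
$$s\to\infty,\qquad D\ge2s,\qquad r:=\frac{s\log D}{n}+\frac{s}{p^{2\alpha}}\to0. \tag{R}$$
The last condition follows from the first two and the conditions of [3] recalled above.

Define
$$\varphi(t)=\sqrt L\,\min_h|t-t_h|^\alpha,\qquad \bar\varphi=\int_0^1\varphi=\frac{\sqrt L}{(1+\alpha)(2(p-1))^\alpha},$$
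$$a_k=\frac{\sqrt{\mu\nu}}{\mu-\nu}\sqrt{\frac{2\log k}{n}},\qquad b=\frac{\sqrt\nu}{\mu-\nu}\,\bar\varphi\sqrt s,\qquad \beta^*=\max(a_D,b)+\max(a_s,b).$$

## 4 Lower bounds

**Theorem 1.** Assume (R) and let $\epsilon\in(0,1)$. If $\beta\le(1-\epsilon)\beta^*$, then
$$\liminf_{n\to\infty}\ \inf_{\widehat S}\ \sup_{\mathcal P(s,\beta)}\mathbb P(\widehat S\ne S)\ge\frac12 .$$

**Theorem 2.** Assume (R) and $p^{-\alpha}=o(\beta)$. Let $\epsilon\in(0,1)$ and $j=\lfloor(1-\epsilon)4b^2/\beta^2\rfloor$. For $n$ large, every selector satisfies
$$\sup_{\mathcal P(s,\beta)}\mathbb E|\widehat S\triangle S|\ge\frac j2,\qquad \sup_{\mathcal P(s,\beta)}\mathbb P(\widehat S\neq S)\ge1-2^{-j}.$$
This remains true if the selector knows the exact law of $Z$ on the grid.

The upper bound of [3] uses (2) only through the kernel inequality
$$|K_{d,d'}(t,u)-K_{d,d'}(t',u')|\le L'\big(|t-t'|^\alpha+|u-u'|^\alpha\big). \tag{4}$$
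No argument that uses the regularity only in this way can improve its bias term.

**Proposition 1.** Assume (R) and $s=o(p^\alpha)$, and fix $L'>0$. Let $\mathcal K(s)$ be the set of laws of centered continuous Gaussian processes satisfying (3), (4) and $\|K\|_\infty\le B$. There is $c>0$ such that, for $n$ large,
$$\inf_{\widehat f}\ \sup_{\mathcal K(s)}\ \mathbb E\min_\pm\|\widehat f\pm f\|^2\ge c\,s^2p^{-2\alpha}.$$

Proposition 1 makes no claim about estimation under the stronger condition (2). The three results are proved in Subsection 7.1.

## 5 Definition of the selectors

Let $I_h$ be the set of points whose nearest grid point is $t_h$. Let $X_i\in\mathbb H$ be the histogram whose component $d$ equals $Y_{i,d}(t_h)$ on $I_h$. Put
$$\omega=\min(r^{-1/4},\log s),\qquad N=\lceil\omega s\rceil,\qquad n_0=\lceil n/\omega\rceil,\qquad n_1=n-n_0.$$
Let $\bar\Sigma$ be the average of $X_i\otimes X_i$ over the first $n_0$ observations, called the pilot sample. Let $\widehat\Sigma$ be the average over the other $n_1$. For a nonempty set $U$, let $\ell_U$ be the largest eigenvalue of $\widehat\Sigma_U$ and $u_U$ an associated unit eigenfunction. Set
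$$F(u)=\widehat\Sigma u-\langle\widehat\Sigma u,u\rangle u,\qquad\text{so that }P_UF(u_U)=0 .$$

**Optimization problem.** As in [15], let $\bar f$ maximize $\langle\bar\Sigma u,u\rangle$ over unit $u$ with $\|u\|_0\le s$, and let $\bar\mu$ be the maximum. Put $\bar H=\bar\mu I-\bar\Sigma+\bar\mu\,\bar f\otimes\bar f$.

For $1\le|J|\le s$, fix a countable dense subset $\mathbb B_J$ of the unit sphere of $\mathbb H_J$. Extract greedily a maximal $\omega^{-1/4}$-separated subset $\mathcal N_J$ for the seminorm $\|\bar\Sigma^{1/2}\cdot\|$. For $x\in\mathbb B_J$, let $x'$ be a nearest point of $\mathcal N_J$, and set
$$z_{x'}\in\underset{\|z\|_0\le N}{\arg\min}\left\{\frac12\langle\bar Hz,z\rangle-\langle x',z\rangle+\frac{\log\max(\|z\|_0/s,1)}{\sqrt{\log\omega}}\right\},\qquad m_x=z_{x'}+\frac{x-x'}{\bar\mu}. \tag{5}$$
We take $z_{x'}=0$ if there is no minimizer. The dependence of $m_x$ on $J$ is left implicit. The statistic
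$$\Psi_U(J)=|J|^{-1/2}\sup_{x\in\mathbb B_J}\big|\langle x,u_U\rangle+\langle m_x,F(u_U)\rangle\big|$$
estimates the root mean square of the loadings in $J$.

**Exact selection.** Let $\eta\in(0,1/4)$ and $T=\max(a_D,b)$. Call $J$ a *test set* if $|J|=1$ or $\eta^{-2}\le|J|\le s$. A set $U$ with $1\le|U|\le s$ is *accepted* if:

- (a) $\ell_U\ge\bar\mu-\omega^{-1/2}$;
- (b) $\max_d\|F(u_U)_d\|\le C_0(b+a_D)$, where $C_0$ is the constant of Lemma 6;
- (c) $\Psi_U(J)\le(1+3\eta)T$ for every test set $J\subset U^c$;
- (d) $\Psi_U(J)\ge(1+4\eta)T$ for every test set $J\subset U$.

Let $\widehat S_\eta$ be an accepted set, or $\emptyset$ if there is none.

**Selection with errors.** Let $k=\lceil1/\eta\rceil$. A set $U$ with $1\le|U|\le s$ is *plausible* if, for every $V\supset U$ with $|V|\le ks$,
$$\sum_{d\in V\setminus U}\|(u_V)_d\|^2+\sum_{d\in U}\big((1-\eta)\beta-\|(u_V)_d\|\big)_+^2\le(1+\eta)b^2+\frac{\eta\beta^2}{k}|V\setminus U| . \tag{6}$$
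Let $\pi$ be a distribution on plausible sets that minimizes the maximum of $\mathbb E_{U\sim\pi}|U\triangle U'|$ over plausible $U'$. Draw $\widetilde S_\eta$ from $\pi$. Take $\widetilde S_\eta=\emptyset$ if no set is plausible.

## 6 Upper bounds for histograms

**Theorem 3.** Assume (R) and let $\epsilon\in(0,1)$. If $\beta\ge(1+\epsilon)\beta^*$, then
$$\sup_{\mathcal P(s,\beta)}\mathbb P(\widehat S_{\epsilon/5}\ne S)\to0 .$$

**Theorem 4.** Assume (R) and $a_D+p^{-\alpha}=o(\beta)$. For every $\epsilon>0$ there are $\eta$ and $C$ such that, for $n$ large,
$$\sup_{\mathcal P(s,\beta)}\mathbb E|\widetilde S_\eta\triangle S|\le(1+\epsilon)\frac{2b^2}{\beta^2}+C .$$

See Subsections 7.2 and 7.3 for the proofs.

**Remark 1.** By Theorems 1 and 3, the threshold is sharp and has three phases.

| Grid | Condition | $\beta^*$ |
|---|---|---|
| fine | $b\le a_s$ | $a_D+a_s$ |
| intermediate | $a_s\le b\le a_D$ | $a_D+b$ |
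| coarse | $a_D\le b$ | $2b$ |

Adding the worst bias to the worst noise would give the larger value $a_D+a_s+2b$. In fact, only a bounded number of components can carry a bias of order $b$, and the extremes of the noise are unlikely to fall on them.

If $\beta$ is proportional to $s^{-1/2}$, then (R) gives $a_D+p^{-\alpha}=o(\beta)$. The four theorems yield the following.

**Corollary 1.** Assume (R) and $\beta=\beta_0/\sqrt s$, with $\beta_0\in(0,1]$ fixed. Let
$$Q=\frac{4^{1-\alpha}L\nu}{(1+\alpha)^2(\mu-\nu)^2\beta_0^2}\cdot\frac{s^2}{p^{2\alpha}}\ \sim\ \frac{4b^2}{\beta^2}.$$
Uniformly consistent selection is possible if $\limsup Q<1$ and impossible if $\liminf Q>1$. If $Q\to\infty$, then
$$\inf_{\widehat S}\ \sup_{\mathcal P(s,\beta)}\mathbb E|\widehat S\triangle S|\sim Q/2 .$$

**Remark 2.** The pilot $\bar f$ is consistent under (R), as shown after Lemma 2. Thus, in the setting of Corollary 1, when $s^{1/(2\alpha)}\ll p\ll s^{1/\alpha}$, the eigenfunction can be estimated but the minimax number of selection errors diverges, however large $n$ is.

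## 7 Proofs

Constants $C$ depend only on the fixed parameters. Terms $o(\cdot)$ are bounded by deterministic sequences, uniformly over the class and over the sets and functions considered. We always take $n$ large.

### 7.1 Proofs of Theorems 1 and 2 and of Proposition 1

Fix $\eta\in(0,1)$, $\mu'\in(\mu,B)$ and $\nu'\in(0,\nu)$. Define $a_k'$ and $b'$ as $a_k$ and $b$, with $(\mu',\nu')$ in place of $(\mu,\nu)$. Let $s_0=\lfloor(1-\eta)s\rfloor$ and $S_0=\{1,\dots,s_0\}$. For $\gamma,\kappa\in\mathbb R^{S_0^c}$ and independent standard normal variables $\xi_0,\xi_d$, set
$$Z_d(t)=\begin{cases}\sqrt{\mu'/s_0}\,\xi_0+\varphi(t)\sum_{d'\notin S_0}\kappa_{d'}\xi_{d'},& d\in S_0,\\[2pt] \dfrac{\mu'-\nu'}{\sqrt{\mu'}}\,\gamma_d\,\xi_0+\sqrt{\nu'}\,\xi_d,& d\notin S_0 .\end{cases}$$
Since $\varphi$ vanishes on the grid, the law of the data does not depend on $\kappa$. Since $|\varphi(t)-\varphi(t')|\le\sqrt L|t-t'|^\alpha$, condition (2) holds whenever $\|\kappa\|\le1$.

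**Lemma 1.** Suppose that $\|\gamma\|+b\|\kappa\|\to0$. Then the eigenvalue conditions in (3) hold, and the loadings in $S_0$ exceed $s^{-1/2}$. For $d\notin S_0$, the function $f_d$ is the constant
$$f_d=c_1\gamma_d+c_2\kappa_d,\qquad c_1\to1,\qquad c_2\sim\sqrt{1-\eta}\;b'.$$
Here $c_1,c_2$ are continuous in $(\gamma,\kappa)$ and do not depend on $d$.

*Proof.* Let $e\in\mathbb H$ equal $s_0^{-1/2}$ on the components in $S_0$ and zero elsewhere. For $\gamma=\kappa=0$, the leading eigenpair is $(\mu',e)$ and $\mu_2=\nu'$. The linear map $\xi\mapsto Z$ differs from this case by at most $C(\|\gamma\|+b\|\kappa\|)$ in operator norm. Hence $\mu_1\to\mu'$, $\mu_2\to\nu'$ and, for the right sign, $\|f-e\|\to0$. The components of $f$ in $S_0$ coincide, so their norm is $(1+o(1))s_0^{-1/2}$.

For $d\notin S_0$, the equation $\mu_1f_d=\mathbb E[Z_d\langle Z,f\rangle]$ reads
$$(\mu_1-\nu')f_d=\frac{\mu'-\nu'}{\sqrt{\mu'}}\,\mathbb E[\xi_0\langle Z,f\rangle]\,\gamma_d+\sqrt{\nu's_0}\,\langle\varphi e,f\rangle\,\kappa_d .$$
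We have $\mathbb E[\xi_0\langle Z,f\rangle]\to\sqrt{\mu'}$. Also $\langle\varphi e,f\rangle\sim\bar\varphi$, because $\|\varphi\|_\infty\le2\bar\varphi$. Continuity holds because $\mu_1$ is simple. ∎

For the two theorems, we take $\eta$ small and $(\mu',\nu')$ close to $(\mu,\nu)$, depending on $\epsilon$.

**Proof of Theorem 2.** We have $j=o(s)$ and may assume $j\ge1$. Fix $J\subset S_0^c$ with $|J|=j$. Let $\gamma=\frac{1+\eta}2\beta\,\mathbf 1_J$, so that $\|\gamma\|\le Cb\to0$. For a sign vector $\varsigma\in\{-1,1\}^J$ and $z\in[0,1]$, take $\kappa=z\varsigma/\sqrt j$ on $J$ and $\kappa=0$ elsewhere. The continuous function
$$z\mapsto c_2z/\sqrt j-c_1(1+\eta)\beta/2$$
is negative at $0$. It is positive at $1$, since $b/\sqrt j\ge\beta/(2\sqrt{1-\epsilon})$.

At a zero of this function, $f_d=0$ if $\varsigma_d=-1$, and $f_d=c_1(1+\eta)\beta\ge\beta$ if $\varsigma_d=1$. We obtain $2^j$ elements of $\mathcal P(s,\beta)$ with the same law on the grid, for which $S\cap J$ runs over all subsets of $J$. Under the uniform prior, $S\cap J$ is independent of the data. Both bounds follow. ∎

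**Proof of Theorem 1.** The class decreases with $\beta$, so we may take $\beta=\min((1-\epsilon)\beta^*,s^{-1/2})$. Then $p^{-\alpha}=o(\beta)$. By passing to subsequences, we may assume that one phase of Remark 1 holds for all $n$.

If $\beta^*=2b$, Theorem 2 applies with $j\ge1$. In the other phases, draw $J\subset S_0^c$ uniformly with a prescribed size.

- If $\beta^*=a_D+b$, take $|J|=1$, $\gamma=(1-\eta)a_D'\mathbf 1_J$ and $\kappa=\mathbf 1_J$.
- If $\beta^*=a_D+a_s$, take $|J|=\lfloor\eta s\rfloor$, $\gamma=(1-\eta)(a_D'+a_s')\mathbf 1_J$ and $\kappa=0$.

By Lemma 1 these laws belong to $\mathcal P(s,\beta)$, with $S=S_0\cup J$.

Reveal the noiseless grid values, and hence the copies $\xi_{0,i}$ of $\xi_0$. Given $J$ and these copies, the variables
$$G_d=\sum_i\xi_{0,i}Z_{i,d}\Big/\Big(\nu'\sum_i\xi_{0,i}^2\Big)^{1/2},\qquad d\notin S_0,$$
are independent and normal with variance one. Their means are $\gamma_d(\mu'-\nu')(\sum_i\xi_{0,i}^2/(\mu'\nu'))^{1/2}$. The Bayes rule selects the $|J|$ largest $G_d$.

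The maximum of $k$ independent standard normal variables is $(1+o_{\mathbb P}(1))\sqrt{2\log k}$ as $k\to\infty$. So, in both cases, $\min_{d\in J}G_d\le(1-\eta+o_{\mathbb P}(1))\sqrt{2\log D}$. The maximum over the inactive components, of which there are at least $D/2$, is $(1+o_{\mathbb P}(1))\sqrt{2\log D}$. The Bayes rule therefore fails with probability tending to one. ∎

**Proof of Proposition 1.** Take $\eta=1/2$, $\gamma=0$ and $J\subset S_0^c$ with $|J|=s_0$. Compare $\kappa=0$ with $\kappa=c_0\mathbf 1_J$, where $c_0=L'/\sqrt{\nu L}$. Lemma 1 applies, because $b\|\kappa\|\le Csp^{-\alpha}\to0$.

Up to symmetry, the only nonconstant entries of the kernel are $c_0\sqrt{\nu'}\varphi(t)$ and $\mu'/s_0+c_0^2s_0\varphi(t)\varphi(u)$. Since $s_0\|\varphi\|_\infty\to0$, both laws belong to $\mathcal K(s)$. They give the same law to the data. However, $\|P_Jf\|$ equals $0$ under the first and $c_0c_2\sqrt{s_0}\asymp sp^{-\alpha}$ under the second. ∎

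### 7.2 Proof of Theorem 3

Let $\Sigma=\mathbb E[X_1\otimes X_1]$ and
$$\Gamma^\circ=\Gamma-\mu_1f\otimes f,\qquad H=\mu_1I-\Gamma^\circ,\qquad \Lambda(m)=\langle m,(\Sigma-\Gamma)f\rangle .$$
Then $0\preceq\Gamma^\circ\preceq\nu I$ and $(\mu_1-\nu)I\preceq H\preceq BI$. Let $(\lambda_S,v)$ be the leading eigenpair of $\Sigma_S$, with $\|v\|=1$ and $\langle v,f\rangle\ge0$. For $i>n_0$, put
$$\xi_i=\frac{\langle X_i,v\rangle}{\sqrt{\lambda_S}},\qquad W_i=X_i-\frac{\xi_i\,\Sigma v}{\sqrt{\lambda_S}},\qquad M=\frac1{n_1}\sum_{i>n_0}W_i\otimes W_i .$$
The $\xi_i$ are standard normal and independent of the $W_i$, and $\langle W_i,v\rangle=0$.

We use five lemmas, proved in Subsections 7.4 and 7.5.

**Lemma 2.** We have $\|v-f\|+|\lambda_S-\mu_1|\le Cb$. On an event $\Omega$ of probability at least $1-C/D$,
$$\max_{A\in\{\Sigma,\bar\Sigma,\widehat\Sigma\}}\|A-\Gamma\|_{(3N)}+\|M-\Gamma^\circ\|_{(3N)}\le\frac C\omega,\qquad \operatorname{tr}\bar\Sigma_J+\operatorname{tr}M_J\le C|J|\ \text{ for all }J.$$

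On $\Omega$, both $\bar\mu$ and $\ell_S$ are within $C/\omega$ of $\mu_1$. For unit $u$ we have $\langle\Gamma u,u\rangle\le\mu_1-(\mu-\nu)(1-\langle u,f\rangle^2)$. So the following functions are within $o(1)$ of $\pm f$: the pilot $\bar f$, every $u_V$ with $V\supset S$ and $|V|\le N$, and every $u_U$ with $|U|\le s$ satisfying (a). Signs do not affect the selectors, and we choose them so that these functions are close to $f$.

**Lemma 3.** On $\Omega$, let $V\supset S$ with $|V|\le3N$. For unit $u,u'\in\mathbb H_V$ within $o(1)$ of $f$,
$$\big\|P_V\{F(u)-F(u')+H(u-u')\}\big\|=o(\|u-u'\|).$$
The same holds for $F_0(u)=\Sigma u-\langle\Sigma u,u\rangle u$. If $|U|\le N$ and $\|u_U-f\|=o(1)$, then
$$\|u_U-u_S\|\le C\big(\|P_{U\setminus S}F(u_S)\|+\|P_{S\setminus U}F(u_U)\|\big). \tag{7}$$

The next lemma is the source of the exact constant in $b$.

**Lemma 4.** (i) If $\|m\|_0\le3N$, then $|\Lambda(m)|\le Cb\|m\|$.

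(ii) If $x\in\mathbb H_J$ is a unit function, $V\supset S\cup J$ and $|V|\le3N$, then
$$|\Lambda(H_V^{-1}x)|\le(1+o(1))\,b+Cp^{-\alpha}\sqrt{|J|}+Cb\,|\langle x,f\rangle| .$$

**Lemma 5.** Suppose that the bounds of Lemma 2 on $\bar\Sigma$ hold.

(i) For $x\in\mathbb B_J$, let $k_x=\max(\|z_{x'}\|_0,s)$. Then $k_x=o(N)$, $\|m_x\|_0\le2k_x$ and $\|m_x\|\le C$. Moreover $\|P_V(Hm_x-x)\|=o(1)$ whenever $|V|\le4k_x$.

(ii) For each $J$, the function $m_x-x/\bar\mu$ takes at most $\exp(C\sqrt\omega\,|J|)$ values as $x$ ranges over $\mathbb B_J$.

(iii) The set $\mathcal E=\{d:\sup_{x\in\mathbb B_{\{d\}}}|\Lambda(m_x)|>\eta b\}$ has at most $C\eta^{-4}$ elements.

**Lemma 6.** There is a random linear form $\Xi$ in the pair $(x,m)$, depending on $m$ only through $P_{S^c}m$, with the following properties.

(i) On $\Omega$, let $V\supset S$ with $|V|\le3N$. If $x,m\in\mathbb H_V$, $\|x\|=1$ and $\|P_V(Hm-x)\|=o(1)$, then
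$$\langle x,u_S\rangle+\langle m,F(u_S)\rangle=(1+o(1))\langle x,f\rangle+\Lambda(m)+\Xi(x,m)+o(b).$$

(ii) With probability at least $1-C/D$, for all $|J|\le N$ and all $x,m$ in the unit ball of $\mathbb H_J$,
$$|\Xi(x,m)|\le Ca_D\sqrt{|J|},\qquad \|P_JF(u_S)\|\le C_0\big(b+a_D\sqrt{|J|}\big).$$

(iii) For $1\le|J|\le s$, let $\Xi_J=\sup_{x\in\mathbb B_J}|\Xi(x,m_x)|$. Write $a(J)=a_s$ if $J\subset S$, and $a(J)=a_D$ if $J\subset S^c$. With probability $1-o(1)$, we have $\Xi_J\le(1+\eta)a(J)\sqrt{|J|}$ for all $J$ of these two types, and $\Xi_{\{d\}}\le\eta a_s$ for all $d\in\mathcal E$.

#### End of the proof of Theorem 3

Take $\eta=\epsilon/5$ and work on the intersection of the events above.

*The set $S$ is accepted.* Conditions (a) and (b) follow from Lemmas 2 and 6(ii). Let $J$ be a test set contained in $S$ or in $S^c$, and let $x\in\mathbb B_J$. Let $V$ be the union of $S$, $J$ and the support of $z_{x'}$. Lemma 5(i) gives $\|m_x-H_V^{-1}x\|=o(1)$. By Lemma 4(i), the bound of Lemma 4(ii) therefore holds for $\Lambda(m_x)$.

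Up to a term $o(|\langle x,f\rangle|)$, and since $p^{-\alpha}=o(b)$, the sum $|\Lambda(m_x)|+\Xi_J$ is at most:

- $\{(\eta+o(1))b+(1+\eta)a(J)\}\sqrt{|J|}$, if $|J|\ge\eta^{-2}$ or if $J=\{d\}$ with $d\notin\mathcal E$;
- $(1+o(1))b+\eta a_s$, if $J=\{d\}$ with $d\in\mathcal E$.

Lemma 6(i) then gives
$$\big|\langle x,u_S\rangle+\langle m_x,F(u_S)\rangle-\langle x,f\rangle\big|\le o(|\langle x,f\rangle|)+(1+3\eta)\max(a(J),b)\sqrt{|J|}.$$
For $J\subset S^c$, this is (c). For $J\subset S$, we have $\sup_x\langle x,f\rangle\ge\beta\sqrt{|J|}$, and (d) follows from
$$\Psi_S(J)\ge(1-o(1))\beta-(1+3\eta)\max(a_s,b)\ge(1+4\eta)T .$$

*No other set is accepted.* Suppose that $U\ne S$ is accepted. Let $j$ be the size of the larger of $U\setminus S$ and $S\setminus U$. By (7) and (b), $\|u_U-u_S\|\le CT\sqrt j$.

The larger set contains a test set $J$ with $|J|\ge\eta^2j$: either the whole set or a singleton. Conditions (c) and (d) give $|\Psi_U(J)-\Psi_S(J)|\ge\eta T$. On the other hand, Lemmas 3 and 5(i) give, uniformly in $x\in\mathbb B_J$,
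$$\langle x,u_U-u_S\rangle+\langle m_x,F(u_U)-F(u_S)\rangle=\langle x-Hm_x,u_U-u_S\rangle+o(\|u_U-u_S\|)=o(T\sqrt j).$$
Hence $|\Psi_U(J)-\Psi_S(J)|=o(T)$, a contradiction. ∎

### 7.3 Proof of Theorem 4

Work on $\Omega$ and on the event of Lemma 6(ii). Their complement contributes at most $2s\cdot C/D\le C$ to the risk.

*The set $S$ is plausible.* Let $V\supset S$ with $|V|\le ks$. Put
$$J_1=\{d\in S:\|(u_V)_d\|<(1-\eta)\beta\},\qquad J=J_1\cup(V\setminus S),\qquad \delta=\|P_J(u_V-f)\| .$$
The left side of (6) for $U=S$ is at most $\delta^2$. By (7) and Lemma 6(ii), $\|u_V-u_S\|\le C(b+a_D\sqrt{|J|})$.

For a unit $x\in\mathbb H_J$, let $m=H_V^{-1}x$. Since $\langle m,F(u_V)\rangle=0$, Lemma 3 gives
$$\langle x,u_V\rangle=\langle x,u_S\rangle+\langle m,F(u_S)\rangle+o(\|u_V-u_S\|).$$
Apply Lemmas 6(i), 6(ii) and 4(ii), noting that $P_{S^c}m\in\mathbb H_J$. Taking the supremum over $x$ and using $a_D+p^{-\alpha}=o(\beta)$, we get
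$$\delta\le(1+o(1))b+o(\|P_Jf\|)+o(\beta)\sqrt{|J|}.$$
For $d\in J_1$ we have $\|(u_V)_d-f_d\|\ge\eta\|f_d\|$. Thus $\beta\sqrt{|J_1|}\le\|P_Jf\|\le\delta/\eta$. It follows that $\delta\le(1+o(1))b+o(\beta)\sqrt{|V\setminus S|}$, which implies (6).

*Plausible sets are close on average.* Let $U_1,\dots,U_k$ be plausible, with union $V$. For $d\in V$, let $\vartheta_d\ge1/k$ be the proportion of these sets that contain $d$. For $y,c\ge0$,
$$(1-\vartheta_d)y^2+\vartheta_d(c-y)_+^2\ge\vartheta_d(1-\vartheta_d)c^2 .$$
Average (6) over the $k$ sets, and use $1-\vartheta_d\le k\vartheta_d(1-\vartheta_d)$ on the right side. This gives
$$\frac1{2k^2}\sum_{i,i'}|U_i\triangle U_{i'}|=\sum_{d\in V}\vartheta_d(1-\vartheta_d)\le\frac{1+\eta}{1-3\eta}\cdot\frac{b^2}{\beta^2}.$$
Now draw the $U_i$ independently from an arbitrary distribution on plausible sets. Then
$$\mathbb E|U_1\triangle U_2|\le\frac k{k-1}\cdot\frac{1+\eta}{1-3\eta}\cdot\frac{2b^2}{\beta^2}.$$
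So, against every such distribution, some plausible set has expected loss at most this value. By von Neumann's minimax theorem, $\pi$ achieves the same bound against every plausible set, including $S$. Taking $\eta$ small ends the proof. ∎

### 7.4 Deterministic bounds: proofs of Lemmas 3, 4 and 5

**Proof of Lemma 3.** Let $\Delta=u-u'$ and $A\in\{\Sigma,\widehat\Sigma\}$. Since $\langle\Delta,u+u'\rangle=0$, we have $\langle\Delta,f\rangle=o(\|\Delta\|)$. Hence
$$\langle Au,u\rangle-\langle Au',u'\rangle=\langle A(u+u'),\Delta\rangle=2\mu_1\langle f,\Delta\rangle+o(\|\Delta\|)=o(\|\Delta\|).$$
Up to errors $o(\|\Delta\|)$, the projected increment of $F$ or $F_0$ thus equals $P_V(A-\langle Au,u\rangle I)\Delta$, then $P_V(\Gamma-\mu_1I)\Delta$, then $-P_VH\Delta$.

For (7), take $V=U\cup S$ and take the scalar product with $u_U-u_S$. Then use $H\succeq(\mu-\nu)I$ and $P_UF(u_U)=P_SF(u_S)=0$. ∎

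**Proof of Lemma 4.** Let $R_d(t)=Z_d(t_h)-Z_d(t)$ for $t\in I_h$, so that $\mathbb ER_d(t)^2\le\varphi(t)^2$. A histogram $X_i$ is a copy of $Z+R$ plus an independent noise, whose covariance has norm at most $\sigma^2/(p-1)$. The noise and the term quadratic in $R$ contribute at most $C(p^{-1}+\sqrt{Ns}\,p^{-2\alpha})\|m\|=o(b\|m\|)$ to $\Lambda(m)$.

For $d\notin S$, the continuous function $t\mapsto\mathbb E[Z_d(t)\langle Z,f\rangle]=\mu_1f_d(t)$ vanishes everywhere, including on the grid. So $\mathbb E[R_d(t)\langle Z,f\rangle]=0$, and
$$\Lambda(m)=\sum_{d\in S}\int_0^1\mathbb E\Big[R_d(t)\big\{f_d(t)\langle Z,m\rangle+m_d(t)\langle Z,f\rangle\big\}\Big]dt+o(b\|m\|).$$
Part (i) follows from the Cauchy–Schwarz inequality.

For (ii), let $m=H_V^{-1}x$ and $m^\circ=m-\langle m,f\rangle f$. Since $\langle m,f\rangle=\langle x,f\rangle/\mu_1$, replacing $\langle Z,m\rangle$ by $\langle Z,m^\circ\rangle$ costs at most $Cb|\langle x,f\rangle|$. The components in $J$ contribute at most $Cp^{-\alpha}\sqrt{|J|}$. The variables $\langle Z,m^\circ\rangle$ and $\langle Z,f\rangle$ are uncorrelated, so the remaining terms are bounded in absolute value by
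$$\sum_{d\in S\setminus J}\int\varphi\,\psi_d,\qquad \psi_d=\big(\langle\Gamma^\circ m,m\rangle f_d^2+\mu_1m_d^2\big)^{1/2}.$$

For $d\in S\setminus J$, we have $\mu_1m_d=(\Gamma m^\circ)_d$ and $\mu_1f_d=(\Gamma f)_d$. By (2), these functions are $\alpha$-Hölder with constant $C$, and so is $\psi_d$. The mean of $\varphi$ on each $I_h$ is $\bar\varphi$. Therefore $\int\varphi\psi_d\le\bar\varphi\int\psi_d+Cp^{-2\alpha}$. Since $x$ vanishes outside $J$ and $sp^{-2\alpha}=o(b)$, the sum is at most
$$\bar\varphi\sqrt{s\,\Theta}+o(b),\qquad \Theta=\langle\Gamma^\circ m,m\rangle+\mu_1\|m-\langle m,x\rangle x\|^2 .$$

Let $G=\Gamma_V^\circ H_V^{-1}$ and $g=\nu/(\mu_1-\nu)$. Then $0\preceq G\preceq gI$ and $\mu_1m=x+Gx$. With $y=\langle Gx,x\rangle\in[0,g]$, we have $\|Gx\|^2\le gy$, and
$$\mu_1\Theta=y+2\|Gx\|^2-y^2\le(1+2g)y-y^2\le g(1+g)=\frac{\mu_1\nu}{(\mu_1-\nu)^2}.$$
Hence $\bar\varphi\sqrt{s\Theta}\le b$. ∎

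**Proof of Lemma 5.** (i) We have $\|\bar H-H\|_{(3N)}=o(1)$. So $\bar H_V$ has spectrum in $[(\mu-\nu)/2,2B]$ for $|V|\le N$, and the minimum in (5) is attained. Comparison with $z=0$ gives $\|z_{x'}\|\le C$ and $\log(k_x/s)\le C\sqrt{\log\omega}$. Hence $k_x=o(N)$.

Let $|V|\le4k_x$ and $g=P_V(\bar Hz_{x'}-x')$. The competitor $z_{x'}-g/(2B)$ is feasible. It lowers the quadratic part of (5) by at least $\|g\|^2/(4B)$, and raises the penalty by at most $\log5/\sqrt{\log\omega}$. So $\|g\|=o(1)$. Finally,
$$\|\Gamma^\circ(x-x')\|^2\le\nu\langle\Gamma(x-x'),x-x'\rangle=o(1).$$
Thus $H(x-x')/\bar\mu$ is within $o(1)$ of $x-x'$, and (i) follows.

(ii) We have $m_x-x/\bar\mu=z_{x'}-x'/\bar\mu$. Sudakov's inequality [5] states that a $\delta$-separated set $\mathcal N$ in a Euclidean space satisfies $\delta\sqrt{\log|\mathcal N|}\le C\,\mathbb E\max_{y\in\mathcal N}\langle y,\mathbf g\rangle$, where $\mathbf g$ is standard Gaussian. Applied to $\bar\Sigma^{1/2}\mathcal N_J$, it gives $\omega^{-1/4}\sqrt{\log|\mathcal N_J|}\le C(\operatorname{tr}\bar\Sigma_J)^{1/2}\le C\sqrt{|J|}$.

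(iii) Suppose that $\mathcal E$ contains $j$ components, with $j$ fixed. Choose a witness $x_i$ in each; these functions are orthonormal. Write $m_i=m_{x_i}$, and choose signs so that $m=\sum_i\pm m_i$ has $\Lambda(m)>j\eta b$. Lemma 4(i) gives $\|m\|\ge j\eta/C$.

If $k_{x_i}\ge k_{x_{i'}}$, part (i) gives $\langle Hm_i,m_{i'}\rangle=\langle x_i,m_{i'}\rangle+o(1)$. By the symmetry of $H$ and Bessel's inequality,
$$(\mu-\nu)\|m\|^2\le\langle Hm,m\rangle\le2\sum_{i,i'}|\langle x_i,m_{i'}\rangle|+o(1)\le Cj^{3/2}.$$
Hence $j\le C\eta^{-4}$. ∎

### 7.5 Random bounds: proofs of Lemmas 2 and 6

**Proof of Lemma 2.** With $R$ as in the proof of Lemma 4, $\mathbb E\langle R,u\rangle^2\le\|u\|_0\|\varphi\|_\infty^2\|u\|^2$. For $k\le4N$, this gives
$$\|\Sigma-\Gamma\|_{(k)}\le2\sqrt{Bk}\,\|\varphi\|_\infty+k\|\varphi\|_\infty^2+\frac{\sigma^2}{p-1}\le C\sqrt k\,p^{-\alpha}\le\frac C\omega.$$
The leading eigenpair of $\Gamma_S$ is $(\mu_1,f)$, and its other eigenvalues are at most $\nu$. The bound on $(\lambda_S,v)$ follows from the case $k=s$ and the Weyl and Davis–Kahan inequalities. The covariance of $W_i$ is $\Sigma-\Sigma v\otimes\Sigma v/\lambda_S\preceq\Sigma$, and it is within $C/\omega$ of $\Gamma^\circ$ in $\|\cdot\|_{(3N)}$.

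Next,
$$\mathbb E\|Z_d\|^2=\mathbb E\Big(\int Z_d\Big)^2+\frac12\iint\mathbb E(Z_d(t)-Z_d(t'))^2\,dt\,dt'\le B+L .$$
So each component of $X_i$ or $W_i$ has second moment at most some constant $C_1$. For such a centered Gaussian element $G$, Jensen's inequality gives $\mathbb E\exp(\|G\|^2/(4C_1))\le\sqrt2$. The trace bounds follow from Chernoff's bound, a union bound over $d$, and $\log D=o(n_0)$.

We now use the following result of [13]. Consider $n'$ independent centered Gaussian elements with covariance $A$. Let $y\ge1$ and $\varrho=\max(\operatorname{tr}A/\|A\|,y)$. With probability at least $1-e^{-y}$, their empirical covariance is within $C\|A\|\max(\sqrt{\varrho/n'},\varrho/n')$ of $A$ in operator norm.

Apply this to the $X_i$ and the $W_i$, restricted to each set of $\min(3N,D)$ components, with $y=6N\log D$. There are at most $D^{3N}$ such sets. The deviations are at most $C\sqrt{N\log(D)/n_0}\le C\omega\sqrt r\le C/\omega$. ∎

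**Proof of Lemma 6.** On $\Omega$, write $u_S=\theta(v+w)$ with $w\in\mathbb H_S$, $w\perp v$ and $\theta=1-o(1)\le1$. Let
$$\rho=F_0(v)=\Sigma v-\lambda_Sv,\qquad \zeta=\frac{\sqrt{\lambda_S}}{n_1}\sum_{i>n_0}\xi_iW_i .$$
Note that $P_S\rho=0$. Since $\langle X_i,v+w\rangle=\sqrt{\lambda_S}\,\xi_i+\langle W_i,w\rangle$, we have $\widehat\Sigma(v+w)=c\,\Sigma v+\zeta+Mw$ for some scalar $c$. The scalar product with $v$ gives $c=\ell_S/\lambda_S$. Projecting on $S$ and on $S^c$ yields
$$w=(\ell_SI-M_S)^{-1}P_S\zeta,\qquad F(u_S)=\theta P_{S^c}(c\rho+\zeta+Mw).$$
Define
$$q_\ell(x,m)=P_{S^c}m+(\ell I-M_S)^{-1}P_S(x+MP_{S^c}m),\qquad \Xi(x,m)=\theta\langle q_{\ell_S}(x,m),\zeta\rangle,$$
and set $\Xi=0$ outside $\Omega$. On $\Omega$ we have the identity
$$\langle x,u_S\rangle+\langle m,F(u_S)\rangle=\theta\langle x,v\rangle+\theta c\,\langle m,\rho\rangle+\Xi(x,m). \tag{8}$$

(i) For $m\in\mathbb H_V$, Lemma 3 applied to $F_0$ gives
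$$\langle m,\rho\rangle=\Lambda(m)-\langle m,f\rangle\Lambda(f)-\langle Hm,v-f\rangle+o(b\|m\|).$$
In particular $\|P_V\rho\|\le Cb$. Under the assumption of (i), we have $\|m\|\le C$, $\langle Hm,v-f\rangle=\langle x,v-f\rangle+o(b)$ and $\langle m,f\rangle=\langle x,f\rangle/\mu_1+o(1)$. Substituting in (8) proves (i).

For (ii) and (iii), condition on the pilot sample and on the $W_i$, and assume that the bounds of Lemma 2 on $\bar\Sigma$ and $M$ hold. Then $\zeta$ has the law of $\sqrt{\lambda_S/n_1}\,M^{1/2}\mathbf g$, with $\mathbf g$ standard Gaussian on the space of histograms. Since $\ell_S$ depends on $\zeta$, we bound $\langle q_\ell,\zeta\rangle$ uniformly over $|\ell-\mu_1|\le C/\omega$.

Let $O=M^{1/2}P_SM^{1/2}$, so that $\|O\|=\|M_S\|\le\nu+o(1)$. Expanding the inverse gives
$$M^{1/2}q_\ell(x,m)=\sum_{k\ge0}\ell^{-k-1}O^kM^{1/2}(P_Sx+\ell P_{S^c}m). \tag{9}$$
The series converges geometrically, and
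$$\mathbb E\|P_JM^{1/2}O^k\mathbf g\|^2\le\|O\|^{2k}\operatorname{tr}M_J\le C\|O\|^{2k}|J| .$$
Therefore the supremum of $|\langle q_\ell(x,m),\zeta\rangle|$, over $\ell$ and over $x,m$ in the unit ball of $\mathbb H_J$, has expectation at most $C\sqrt{|J|/n}$.

We use Gaussian concentration [5]: if a centered Gaussian process has variances at most $\tau^2$, its supremum exceeds its mean by $y$ with probability at most $\exp(-y^2/(2\tau^2))$.

(ii) Here the variances are at most $C/n$. Take $y=Ca_D\sqrt{|J|}$ with $C$ large, and take a union bound over the at most $D^j$ sets of each size $j$. This proves the first inequality. The second follows from (8) with $x=0$ and from $\|P_J\rho\|\le Cb$.

(iii) Split $(x,m_x)=(x,x/\bar\mu)+(0,m_x-x/\bar\mu)$. The first part has just been treated. By Lemma 5, the second part takes at most $\exp(C\sqrt\omega|J|)$ values, each of bounded norm and with at most $N$ components. Apply the Gaussian maximal inequality to each term of (9). Since $\omega\le\log s$, we obtain
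$$\mathbb E\sup_{\ell,\ x\in\mathbb B_J}|\langle q_\ell(x,m_x),\zeta\rangle|\le C\omega^{1/4}\sqrt{|J|/n}=o\big(a_s\sqrt{|J|}\big).$$
The set $\mathcal E$ is fixed by the conditioning and has bounded size. Markov's inequality therefore gives the claim on $\mathcal E$.

It remains to compute the variances. By Lemma 5(i), $P_S(x+MP_{S^c}m_x)$ is within $o(1)$ of $H_SP_Sm_x$. Also $\|\ell I-M_S-H_S\|=o(1)$ on $\mathbb H_S$. Hence $\|q_\ell(x,m_x)-m_x\|=o(1)$. Since $\|m_x\|\le(\mu_1-\nu)^{-1}+o(1)$, the variances satisfy
$$\frac{\lambda_S}{n_1}\langle Mq_\ell,q_\ell\rangle\le\frac{(1+o(1))\,\mu_1\nu}{n(\mu_1-\nu)^2}\le\frac{(1+o(1))\,\mu\nu}{n(\mu-\nu)^2}.$$
Take $y=(1+\eta/2)a(J)\sqrt{|J|}$. The bound for $J$ fails with probability at most $k^{-(1+\eta/2)|J|}$, where $k=s$ if $J\subset S$ and $k=D$ if $J\subset S^c$. There are at most $k^j$ such sets of size $j$, and $\sum_{j\ge1}k^{-\eta j/2}\to0$. ∎
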